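# On Nash-Stackelberg-Nash Games under Decision-Dependent Uncertainties: Single-Outcome Equilibria for Separately Convex Reaction Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proved that a Nash-Stackelberg-Nash (N-S-N) game under decision-dependent uncertainties (DDUs) has an equilibrium when the followers' reaction map is continuous with convex graph and the other data satisfy compactness, continuity and convexity assumptions. In their equilibrium, the $n$ leaders and the uncertainty may anticipate $n+1$ incompatible reactions. We prove, under weaker assumptions, that any chosen group of these players can be required to share one continuous selection of the reaction map. The empty group recovers their theorem, and the full group gives a pure equilibrium with a single outcome. The graph need only be convex in one player's strategy and the reaction at a time. For the full group, lower semicontinuity of the reaction map suffices, and so does upper semicontinuity if a Borel selection is allowed. Among continuous reaction maps with compact convex values, our convexity condition is also necessary for the original equilibrium to exist for all admissible payoffs and constraints, provided that two players have non-trivial strategy spaces. An example shows that the single-outcome and the original equilibria can use different strategies.

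## 1. Introduction

### 1.1 Background

In an N-S-N game, several leaders move simultaneously and several followers then play a generalized Nash game. Zhang et al. [1] added a shared uncertain parameter whose range depends on the leaders' decisions. They treat this parameter as a virtual player who acts against the leaders in the Pareto sense. Their main result [1, Theorem 1] gives the existence of weak and strong equilibria.

When the followers have several equilibria, each player in [1] plans on the one that suits that player best. The solution therefore lists $n+1$ outcomes, although only one can occur. Zhang et al. point this out and name two cases in which the outcomes coincide: a rule makes the reaction single-valued, or one reaction happens to satisfy everybody's optimality condition.

Their theorem does not settle either case for a general set-valued reaction. It applies to a rule only if the rule is affine, and an affine rule need not exist. The second case can fail at every equilibrium, as Section 5 shows. This paper proves that their hypotheses nevertheless guarantee a pure equilibrium with a single outcome.

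### 1.2 Literature Review

Two treatments of non-unique reactions are relevant here.

· ***Private anticipations.*** Pang and Fukushima [2] let each leader choose a reaction optimistically, and showed that equilibria can fail to exist. See [3] for a survey and [5] for a recent reformulation of this model. Kulkarni and Shanbhag proved existence under a quasi-potential assumption [4]. They also studied modified games in which the leaders share their equilibrium constraints [6] or are constrained to hold equal conjectures [7], mainly under a potential assumption. The later existence results for decision-dependent chance constraints [8] and for multi-criteria followers [9] concern a single leader. To our knowledge, [1] remains the closest result for several leaders under DDUs.

· ***Endogenous selections.*** Simon and Zame [10] made a selection from a set-valued payoff part of the solution, and obtained equilibria in mixed strategies. Harris, Reny and Robson [13] obtained subgame-perfect equilibria with mixed strategies and public randomization. For pure strategies, the closest results are those of Bich and Laraki [11, 12]. They allow discontinuous payoffs and, in [12], coupled constraints, but they start from a selection under which each payoff is quasi-concave in its owner's strategy. No such selection need exist under the hypotheses of [1] (Remark 2).

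Our proof borrows several ideas. Payoff-irrelevant messages are used to resolve ties in [14]. Sets with convex sections are studied in [15], and affine selections on simplices are classical [16, 17]. We use successive corrections in the manner of Michael [18], and the fixed-point device of Shafer and Sonnenschein [19].

### 1.3 Contribution and Organization

Throughout, strategy spaces are compact and convex, feasible maps are continuous with non-empty compact convex values, and payoffs satisfy continuity and convexity conditions weaker than those of [1].

(i) **Existence (Theorem 1).** If the reaction map is continuous and separately convex, an equilibrium exists in which any prescribed group of players shares one continuous rule for the followers. This contains Theorem 1 and Corollary 1 of [1], and it yields a pure single-outcome equilibrium. For the latter, either lower or upper semicontinuity suffices, with a Borel rule in the second case. On polytopes neither is needed.

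(ii) **A selection theorem (Lemma 6).** A lower semicontinuous, separately convex map with non-empty compact values has a continuous multi-affine selection once each strategy space is replaced by a suitable compact convex lift. This is the main new step. Relaxing the hypotheses of [1] for private anticipations alone takes only standard arguments.

(iii) **Necessity (Theorem 2 and Corollary 2).** Suppose that two players have non-trivial strategy spaces. Among continuous reaction maps with compact convex values, separate convexity is exactly the condition under which the equilibrium of [1] exists for all admissible data. Moreover, for a non-trivial followers' space, a continuous rule can always be fixed before the payoffs and constraints are known exactly when the spaces of the leaders and of the uncertainty are simplices.

Section 2 collects preliminaries, and Section 3 defines the game and its equilibria. Section 4 states and proves the main results. Section 5 gives an example, and Section 6 concludes. The lemmas of Section 4 are proved in Section 7.

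## 2. Notations and Preliminaries

### 2.1 Notations

Let $N=\{1,\dots,n\}$ and $P=N\cup\{0\}$. For sets $Z_p$, $p\in P$, write $Z=\prod_pZ_p$ and $z=(z_p,z_{-p})$. The convex hull is denoted by $\operatorname{co}$, and $\|\cdot\|$ is the Euclidean norm. Lower and upper semicontinuity are abbreviated to l.s.c. and u.s.c. A compact-valued map between compact metric spaces is u.s.c. exactly when its graph is closed.

For a finite set $A$, let $\Lambda(A)$ be the simplex of probability vectors on $A$. If $A$ lies in a Euclidean space, put $b(\lambda)=\sum_a\lambda(a)a$. Given $\lambda_p\in\Lambda(A_p)$ for $p\in P$, write
$$\lambda(a)=\prod_{p}\lambda_p(a_p),\qquad a\in\prod_pA_p .$$

### 2.2 Separate Convexity and Lifts

Let $Z_p$ and $Y\subseteq\mathbb R^m$ be non-empty compact convex subsets of Euclidean spaces. A map on a product of convex sets is *multi-affine* if it is affine in each factor when the others are fixed.

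**Definition 1.** A map $\mathcal G:Z\rightrightarrows Y$ is *separately convex* if the section
$$\{(z_p,y):y\in\mathcal G(z_p,z_{-p})\}$$
is convex for every $p$ and $z_{-p}$.

A convex graph implies separate convexity, which in turn implies convex values. A single-valued map is separately convex exactly when it is multi-affine.

For $C\subseteq Z\times Y$, let $\operatorname{co}_pC$ be obtained by replacing each section of $C$ at fixed $z_{-p}$ by its convex hull. Put
$$\widehat C=\operatorname{co}_n\cdots\operatorname{co}_1\operatorname{co}_0C .$$

**Definition 2.** A *lift* of a compact convex set $K$ is a triple $(L,\pi,\sigma)$. Here $L$ is a non-empty compact convex subset of a finite or countable product of Euclidean spaces, $\pi:L\to K$ is continuous and affine, and $\sigma:L\times K\to L$ is continuous with
$$\pi(\sigma(\ell,v))=v,\qquad \sigma(\ell,\pi\ell)=\ell . \tag{1}$$

One may read $\ell$ as an action $\pi\ell$ accompanied by a message. The map $\sigma$ adjusts the message when the action changes. Given lifts of all $Z_p$, we put $L=\prod_pL_p$ and apply $\pi$ and $\sigma$ componentwise.

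### 2.3 Key Lemmas

The following standard results can be found in [20, Chapters 17 and 18].

**Lemma 1 (Berge).** Let $\mathcal K:T\rightrightarrows V$ be a continuous map between metric spaces with non-empty compact values, and let $h:T\times V\to\mathbb R$ be continuous. Then $\theta\mapsto\arg\max_{v\in\mathcal K(\theta)}h(\theta,v)$ is u.s.c. with non-empty compact values.

**Lemma 2 (Kakutani–Fan–Glicksberg).** Let $T$ be a non-empty compact convex subset of a Hausdorff locally convex space. Every map $T\rightrightarrows T$ with closed graph and non-empty convex values has a fixed point.

**Lemma 3 (Michael; Kuratowski–Ryll-Nardzewski).** Let $T$ be a compact metric space, and let $\mathcal K:T\rightrightarrows\mathbb R^m$ have non-empty closed values.

(a) If $\mathcal K$ is l.s.c. with convex values, it has a continuous selection.

(b) If $\mathcal K$ has compact graph, it has a Borel selection.

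## 3. N-S-N Game under DDUs and Its Equilibrium

### 3.1 Game Model

The model is that of [1].

**Definition 3.** The game $\Theta$ consists of non-empty compact convex subsets $X_1,\dots,X_n,W,Y$ of Euclidean spaces and the following data.

· **Leaders.** Leader $i$ chooses $x_i\in\mathcal X_i(x_{-i})\subseteq X_i$ and maximizes $f_i(w,x,y)$. We write $f=(f_1,\dots,f_n)$.

· **Uncertainties.** The virtual player, numbered $0$, chooses $w\in\mathcal W(x)\subseteq W$ and seeks to decrease $f$.

· **Followers.** After observing $(w,x)$, the followers play an element of their equilibrium set $\mathcal G(w,x)\subseteq Y$.

To treat the players in $P$ together, put
$$Z_0=W,\quad Z_i=X_i,\quad z=(w,x),\quad \mathcal Z_0(z)=\mathcal W(x),\quad \mathcal Z_i(z)=\mathcal X_i(x_{-i}).$$
A profile $z$ is *feasible* if $z_p\in\mathcal Z_p(z)$ for all $p$. A *rule* is a function $g:Z\to Y$ with $g(z)\in\mathcal G(z)$ for every $z$.

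### 3.2 Equilibrium

Let $O\subseteq P$ be the set of players who keep private, optimistic anticipations. The others share a function $g:Z\to Y$. Define
$$\mathcal G_p(z)=\begin{cases}\mathcal G(z),&p\in O,\\ \{g(z)\},&p\notin O.\end{cases} \tag{2}$$

**Condition 1.** Consider $z^*=(w^*,x^*)$ and anticipations $y^{[p]}\in\mathcal G_p(z^*)$, $p\in P$.

(a) The profile $z^*$ is feasible.

(b) For all $i\in N$, $z_i\in\mathcal Z_i(z^*)$ and $y\in\mathcal G_i(z_i,z^*_{-i})$,
$$f_i(z^*,y^{[i]})\ge f_i((z_i,z^*_{-i}),y).$$

(c1) For all $w\in\mathcal W(x^*)$ and $y\in\mathcal G_0(w,x^*)$,
$$f(z^*,y^{[0]})-f(w,x^*,y)\notin\operatorname{int}\mathbb R^n_+ .$$

(c2) Statement (c1) holds with $\mathbb R^n_+\setminus\{0\}$ in place of $\operatorname{int}\mathbb R^n_+$.

**Definition 4.** A *weak $O$-equilibrium* consists of a profile, a rule and anticipations satisfying (a), (b) and (c1). It is *strong* if (c2) also holds.

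**Remark 1 (Meaning of the equilibrium).**

· For $O=P$ the rule plays no role, and we recover the weak and strong equilibria of [1].

· For $O=\emptyset$ there is a single outcome $(z^*,g(z^*))$. The followers play an equilibrium after every profile, and all players predict it correctly, including after deviations. This is the requirement of subgame perfection.

· If $\mathcal G$ is single-valued, the notion does not depend on $O$.

· As in [1], a deviating leader holds $w^*$ fixed.

## 4. Existence of the Equilibrium

### 4.1 Main Result

**Assumption 1.**

(a) The maps $\mathcal X_i$ and $\mathcal W$ are continuous with non-empty compact convex values.

(b) The map $\mathcal G$ is separately convex with non-empty compact values.

**Assumption 2.**

(a) Each $f_i$ is continuous, and is quasi-concave in $(x_i,y)$.

(b) For all $(w,x,y)$,
$$(w,y)\notin\operatorname{co}\{(w',y')\in W\times Y: f_i(w',x,y')<f_i(w,x,y)\ \ \forall i\in N\}.$$

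Strong equilibria use one more hypothesis.

**Assumption 3.** There is a continuous $u:Z\times Y\to\mathbb R$, quasi-convex in $(w,y)$, such that
$$f(w,x,y)-f(w',x,y')\in\mathbb R^n_+\setminus\{0\}\ \Longrightarrow\ u(w',x,y')<u(w,x,y).$$

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\mathcal G$ is continuous, then for every $O\subseteq P$ the game has a weak $O$-equilibrium with a continuous rule. For $O=\emptyset$, it suffices that $\mathcal G$ be l.s.c.

(b) If $\mathcal G$ is u.s.c., the game has a weak $\emptyset$-equilibrium with a Borel rule.

(c) If $X_1,\dots,X_n,W$ are polytopes, the game has a weak $\emptyset$-equilibrium with a Lipschitz rule, without any semicontinuity assumption on $\mathcal G$.

(d) If Assumption 3 also holds, "weak" can be replaced by "strong" in (a)–(c).

In [1], $\mathcal G$ is continuous with convex graph, and Assumptions 1(a) and 2(a) are imposed. Weak equilibria are obtained there when one fixed $f_i$ is convex, or quasi-convex, in $(w,y)$. This implies Assumption 2(b), which also allows that leader to vary with $x$. Strong equilibria are obtained there when all $f_i$ are convex in $(w,y)$. This implies Assumption 3 with $u=\sum_if_i$.

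Hence the case $O=P$ contains Theorem 1 and Corollary 1 of [1]. It also covers reactions such as $y=wx_1$, an installed capacity multiplied by an uncertain availability, whose graph is not convex.

An $\emptyset$-equilibrium remains one when $\mathcal G$ is enlarged. For $O=\emptyset$ it is therefore enough that some sub-map of $\mathcal G$ satisfy the hypotheses.

**Remark 2 (No rule need make the game quasi-concave).** Theorem 1 cannot be proved by first choosing a rule with quasi-concave reduced payoffs. Let $n=2$, $X_1=X_2=[-1,1]^2$ and $Y=[-2,2]$, and let $W$ be a point. Put
$$\mathcal T(a,a')=\big[\,|a+a'|-1,\ 1-|a-a'|\,\big],\qquad \mathcal G(x)=\mathcal T(x_1)+\mathcal T(x_2),$$
$$f_1=(1-\|x_2\|^2)\,y,\qquad f_2=(\|x_1\|^2-1)\,y .$$
With $\mathcal X_i\equiv X_i$, all hypotheses of [1] hold. Suppose that a rule $g$ makes $f_i(x,g(x))$ quasi-concave in $x_i$ for both $i$.

Let $d=(1,1)$ and $e=(1,-1)$. For all choices of signs, $g(\pm d,\pm d)=2$ and $g(\pm e,\pm e)=-2$. Quasi-concavity for leader 2 gives $g(\pm d,0)=2$, and then quasi-concavity for leader 1 gives $g(0,0)=2$. Using the leaders in the opposite order gives $g(0,\pm e)=-2$ and then $g(0,0)=-2$, a contradiction.

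**Remark 3 (The role of semicontinuity).** Both examples below have $\mathcal X_i\equiv X_i$ and satisfy Assumptions 1 and 2.

(i) *Part (c) fails beyond polytopes.* Let $n=1$, let $X_1$ be the unit disc, and let $W$ be a point. Let $\mathcal G$ equal $Y=[0,1]$ on the open disc, $\{0\}$ at $(1,0)$, and $\{1\}$ on the rest of the circle. Under every rule, the payoff $f_1=x_{1,1}+y$ has the unattained supremum $2$.

(ii) *Part (b) covers games with no equilibrium in the sense of [1].* Let $n=2$, $X_1=Y=[-1,1]$, let $X_2$ be a point, and let $W$ be the unit disc. Put
$$\mathcal W(x)=\{(\cos x_1,\sin x_1)\},\qquad f_1=y-(x_1+y)^2,\qquad f_2=0 .$$
Let $\mathcal G$ depend only on $w$, with graph $\operatorname{co}\big((S_+\times\{1\})\cup(S_-\times\{-1\})\big)$, where $S_\pm$ are the closed upper and lower half-circles. At a feasible profile, the optimistic best reply of leader 1 is $-1$ if $x_1\ge0$, and is $1$ if $x_1<0$. So there is no weak $P$-equilibrium. This $\mathcal G$ also has no continuous rule.

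### 4.2 Proof of Theorem 1

The idea is to let each player state, along with an action, a way of writing it approximately as an average of other actions. The followers average their reactions accordingly. The reaction is then affine in each player's enlarged strategy, and separate convexity keeps it close to $\mathcal G$. Repeating the construction removes the error. Once an equilibrium of the enlarged game is found, $\sigma$ eliminates the messages. No player randomizes.

**Definition 5.** The *gain* of leader $i$ is
$$D_i(z,y;z_i',y')=f_i((z_i',z_{-i}),y')-f_i(z,y).$$
For weak equilibria, the gain of the virtual player is
$$D_0(z,y;w',y')=\min_{i\in N}\,[f_i(w,x,y)-f_i(w',x,y')].$$
For strong equilibria, under Assumption 3, it is instead
$$D_0(z,y;w',y')=u(w,x,y)-u(w',x,y').$$

The gains are continuous and vanish when $(z_p',y')=(z_p,y)$. Assumption 2, together with Assumption 3 in the strong case, gives
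$$(z_p,y)\notin\operatorname{co}\{(z_p',y'):D_p(z,y;z_p',y')>0\}. \tag{3}$$
Condition 1(b) and (c1), or (c2) in the strong case, follow from
$$D_p(z^*,y^{[p]};z_p,y)\le0\qquad\forall p\in P,\ z_p\in\mathcal Z_p(z^*),\ y\in\mathcal G_p(z_p,z^*_{-p}). \tag{4}$$

We use five lemmas. The first three do not involve payoffs.

**Lemma 4.** Let $C\subseteq Z\times Y$ be compact.

(a) The set $\widehat C$ is compact. If $\mathcal G$ is separately convex and $C\subseteq\operatorname{graph}\mathcal G$, then $\widehat C\subseteq\operatorname{graph}\mathcal G$.

(b) Let $A_p$ be finite sets and $\zeta_p:A_p\to Z_p$. Suppose that $((\zeta_p(a_p))_p,y^a)\in C$ for all $a\in\prod_pA_p$. Then, for all $\lambda_p\in\Lambda(A_p)$,
$$\Big(\Big(\sum_{a_p}\lambda_p(a_p)\zeta_p(a_p)\Big)_{p},\ \sum_a\lambda(a)y^a\Big)\in\widehat C .$$

**Lemma 5.** Let $K$ be a non-empty compact convex subset of a Euclidean space.

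(a) For every $\delta>0$ there is a finite $A\subseteq K$ such that
$$K^+=\{(v,\lambda)\in K\times\Lambda(A):\|b(\lambda)-v\|\le\delta\},$$
with $\pi(v,\lambda)=v$ and a suitable $\sigma$, is a lift of $K$.

(b) If $K$ is a polytope with vertex set $A$, then $(\Lambda(A),b,\sigma)$ is a lift of $K$ for some Lipschitz $\sigma$.

**Lemma 6 (Multi-affine selection).** Let $\mathcal G$ be l.s.c. and satisfy Assumption 1(b). Then there are lifts of the sets $Z_p$ and a continuous multi-affine $\gamma:L\to Y$ with
$$\gamma(\ell)\in\mathcal G(\pi\ell)\qquad\forall\ell\in L. \tag{5}$$

The next two lemmas hold for either choice of $D_0$ in Definition 5.

**Lemma 7.** Let Assumptions 1(a) and 2 hold, and let $O\subseteq P$. If $O\ne\emptyset$, suppose also that $\mathcal G$ is continuous and satisfies Assumption 1(b). Take any lifts of the sets $Z_p$ and any continuous multi-affine $\gamma:L\to Y$. Then there is $\ell^*\in L$ such that, for
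$$z^*=\pi\ell^*,\qquad g(z)=\gamma(\sigma(\ell^*,z)), \tag{6}$$
the profile $z^*$ is feasible and (4) holds for some $y^{[p]}\in\mathcal G_p(z^*)$.

**Lemma 8.** Let Assumptions 1(a) and 2 hold, and let $C\subseteq Z\times Y$ be a compact set that projects onto $Z$. Then there are a feasible $z^*$ and a Borel $g:Z\to Y$ with graph in $\widehat C$ such that (4) holds with $O=\emptyset$ and $y^{[p]}=g(z^*)$.

*Proof of Theorem 1.*

(a) Apply Lemma 7 to the lifts and the map $\gamma$ of Lemma 6. The function $g$ in (6) is continuous. By (1) and (5),
$$g(z)\in\mathcal G(\pi\sigma(\ell^*,z))=\mathcal G(z).$$
So $g$ is a rule, and (4) gives a weak $O$-equilibrium.

(b) The set $C=\operatorname{graph}\mathcal G$ is compact, and $\widehat C=C$ by Lemma 4(a). Apply Lemma 8.

(c) Use the lifts of Lemma 5(b). For each profile $a$ of vertices, choose $y^a\in\mathcal G(a)$, and put
$$\gamma(\lambda)=\sum_a\lambda(a)y^a . \tag{7}$$
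This map is multi-affine and Lipschitz. It satisfies (5), by Lemma 4 applied to the finite set of points $(a,y^a)$. Lemma 7 with $O=\emptyset$ gives an equilibrium, whose rule (6) is Lipschitz.

(d) Repeat (a)–(c) with the second choice of $D_0$. ∎

Lemma 8 also gives an estimate when $\mathcal G$ has no convexity at all. Define
$$\rho_p=\sup\{\operatorname{dist}(y,\mathcal G(z)):(z,y)\in\operatorname{co}_p(\operatorname{graph}\mathcal G)\},\qquad \rho=\sum_{p\in P}\rho_p .$$

**Corollary 1.** Let Assumptions 1(a) and 2 hold, let $\mathcal G$ be u.s.c. with non-empty compact values, and let each $f_i$ be $\kappa$-Lipschitz in $y$. Then there are a feasible profile and a common rule under which no leader can gain more than $2\kappa\rho$, and the virtual player cannot lower every leader's payoff by more than $2\kappa\rho$.

*Proof.* Suppose that $\operatorname{dist}(y,\mathcal G(z))\le r$ on a set $E\subseteq Z\times Y$. In a convex combination that defines a point of $\operatorname{co}_pE$, replace each $y$ by a nearest point of the corresponding $\mathcal G(z)$. The combination moves by at most $r$, in the $y$-coordinate only, and lands in $\operatorname{co}_p(\operatorname{graph}\mathcal G)$. Hence $\operatorname{dist}(y,\mathcal G(z))\le r+\rho_p$ on $\operatorname{co}_pE$.

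For $C=\operatorname{graph}\mathcal G$, this distance is therefore at most $\rho$ on $\widehat C$. Take $z^*$ and $g$ from Lemma 8, with the first choice of $D_0$, and replace each $g(z)$ by a nearest point of $\mathcal G(z)$. Every gain changes by at most $2\kappa\rho$. ∎

### 4.3 Necessity of Separate Convexity

Fix the sets $Z_p$ and $Y$. Call feasible maps and payoffs *admissible* if they satisfy Assumptions 1(a) and 2.

**Theorem 2.** Suppose that at least two of the sets $Z_p$ have more than one point. Let $\mathcal G$ be continuous with non-empty compact convex values. The following are equivalent.

(a) The map $\mathcal G$ is separately convex.

(b) A weak $O$-equilibrium exists for all admissible data and all $O\subseteq P$.

(c) A weak $P$-equilibrium exists for all admissible data in which the feasible maps are constant and every $f_i$ is affine in $(z_p,y)$ for each $p$.

*Proof.* Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (a) fails. Then some section, for a player $p$ at a point $z^\circ_{-p}$, is closed and not convex. It thus contains two points $(z_p^\pm,y^\pm)$ but not their midpoint $(z_p^\circ,y^\circ)$. Since the values of $\mathcal G$ are convex, $z_p^+\ne z_p^-$.

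Separate $y^\circ$ strictly from $\mathcal G(z^\circ)$ by a vector $c$. The continuous function $h(z)=\max_{y\in\mathcal G(z)}c^{\mathsf T}y$ then satisfies
$$h(z^\circ)<\tfrac12h(z_p^+,z^\circ_{-p})+\tfrac12h(z_p^-,z^\circ_{-p}). \tag{8}$$
Choose $q\ne p$ such that $Z_q$ has more than one point. After a small change of $z_q^\circ$ that preserves (8), we may assume that $z_q^\circ$ is the midpoint of a non-degenerate segment in $Z_q$.

Let this segment be the feasible set of $q$, let $[z_p^-,z_p^+]$ be that of $p$, and confine every other player to its component of $z^\circ$. Choose affine functions $t(z_p)$ and $s(z_q)$ that map the two segments onto $[-1,1]$, and use them as coordinates. By (8), there is $\beta$ such that $H(t,s)=h(t,s)+\beta t$ satisfies $H(0,0)<H(1,0)=H(-1,0)$. Fix $\varepsilon\in(0,1)$ with
$$H(t,s)<\min\{H(1,s),H(-1,s)\}\qquad\text{for }|s|,|t|\le\varepsilon. \tag{9}$$

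Let $B$ bound $|c^{\mathsf T}y+\beta t|$ on $Y\times[-1,1]$. Take $R>4B/\varepsilon$, and put
$$F=c^{\mathsf T}y+\beta t+Rst .$$
If $p=0$, let every $f_i=-F$. If $q=0$, let every $f_i=F$. Otherwise let $f_q=-F$, and $f_i=F$ for $i\neq q$. These data are as in (c). In a weak $P$-equilibrium with coordinates $(t^*,s^*)$, player $p$ maximizes $F$ and player $q$ minimizes $F$, each over its own action and anticipation.

Set $\operatorname{sgn}0=1$. The deviations $t=\operatorname{sgn}s^*$ and $s=-\operatorname{sgn}t^*$ give
$$R|s^*|-B\le Rs^*t^*+B,\qquad Rs^*t^*-B\le-R|t^*|+B .$$
Adding them yields $|s^*|+|t^*|\le4B/R<\varepsilon$. By (9),
$$H(\operatorname{sgn}s^*,s^*)+R|s^*|>H(t^*,s^*)+Rs^*t^* .$$
So player $p$ has a profitable deviation, and (c) fails. ∎

The rule (6) depends on the payoffs and constraints through $\ell^*$. In general this is unavoidable. Call a continuous rule *universal* if, for all admissible data, it is the rule of some weak $\emptyset$-equilibrium.

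**Corollary 2.** Suppose that $Y$ and at least two of the sets $Z_p$ have more than one point.

(a) A continuous rule is universal if and only if it is multi-affine.

(b) If all $Z_p$ are simplices, every $\mathcal G$ satisfying Assumption 1(b) has a universal rule. Otherwise, some continuous $\mathcal G$ with convex graph and non-empty compact values has none.

*Proof.* For (a), apply Theorem 2 to the single-valued map $z\mapsto\{g(z)\}$.

For (b), suppose first that all $Z_p$ are simplices. Barycentric coordinates are then affine functions of $z_p$, so (7) defines a multi-affine rule.

If some $Z_p$ is not a simplex, it has at least $\dim Z_p+2$ extreme points. Radon's theorem gives disjoint finite sets $E_0,E_1$ of extreme points and a point $v\in\operatorname{co}E_0\cap\operatorname{co}E_1$. Choose a continuous $h:Z_p\to[0,1]$ equal to $j$ on $E_j$.

Above an extreme point $e$, the compact convex set $\operatorname{co}(\operatorname{graph}h)$ contains only $(e,h(e))$. By separation, each $e\in E_1$ has an affine function $\alpha_e\le h$ with $\alpha_e(e)>2/3$. Likewise, each $e\in E_0$ has an affine $\alpha_e\ge h$ with $\alpha_e(e)<1/3$. Identify a segment of $Y$ with $[0,1]$, and put
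$$\mathcal G(z)=\Big[\max\big\{0,\max_{e\in E_1}\alpha_e(z_p)\big\},\ \min\big\{1,\min_{e\in E_0}\alpha_e(z_p)\big\}\Big].$$
This interval contains $h(z_p)$, and $\mathcal G$ is continuous with convex graph. A rule affine in $z_p$ would be both above $2/3$ and below $1/3$ at $z_p=v$. By (a), no rule is universal. ∎

## 5. An Illustrative Example

Two leaders choose $x_1,x_2\in[0,1]$ without shared constraints. The uncertainty is described by
$$W=\big[\tfrac14,\tfrac34\big],\qquad \mathcal W(x)=\big[\tfrac14,\tfrac{3-2x_1}{4}\big].$$
Two followers share a unit resource. Follower $j$ maximizes $y_j\in[0,1]$ subject to $y_1+y_2\le1$ and its own bound in
$$y_1\le\min\{x_1,x_2\},\qquad y_2\le\min\{1,\,2-x_1-x_2\}.$$
The two bounds sum to at least one, so every followers' equilibrium exhausts the resource. Hence
$$\mathcal G(w,x)=\big\{(y_1,1-y_1):\max\{0,x_1+x_2-1\}\le y_1\le\min\{x_1,x_2\}\big\}.$$
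The leaders' payoffs are
$$f_1=y_1-wx_1-w,\qquad f_2=\tfrac14x_2-y_1-w .$$
All hypotheses of [1, Theorem 1(b)] hold.

**Private anticipations.** The unique optimistic best replies are $x_1=x_2$ and $x_2=1-x_1$. Increasing $w$ lowers both payoffs. So every weak or strong $P$-equilibrium has
$$x_1=x_2=w=\tfrac12 .$$
Leader 1 anticipates $y_1=\frac12$ and the payoff $-\frac14$. Leader 2 anticipates $y_1=0$ and the payoff $-\frac38$.

Whatever the followers do, however, the actual payoffs sum to $-\frac98$. Each leader can secure $-\frac12$ by choosing $x_i=0$. So under every rule at least one leader wants to leave this profile.

**A common rule.** The reaction is unique whenever $x_1$ or $x_2$ lies in $\{0,1\}$. Consider a weak $\emptyset$-equilibrium, and put $s=x_1-\frac14$ and $t=x_2-w$. The leaders' deviations to $0$ and $1$ give
$$\tfrac w4+ws+\max\{0,t\}\ \le\ y_1\ \le\ \tfrac w4+\tfrac t4-\max\{0,-s\}.$$
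Therefore
$$\big[ws+\max\{0,-s\}\big]+\big[\max\{0,t\}-\tfrac t4\big]\le0 .$$
The first bracket is positive unless $s=0$, and the second is positive unless $t=0$. Hence $x_1=\frac14$ and $x_2=w$.

Now take the rule $g(w,x)=(x_1x_2,\,1-x_1x_2)$ and
$$x^*=\big(\tfrac14,\tfrac58\big),\qquad w^*=\tfrac58,\qquad g(z^*)=\big(\tfrac5{32},\tfrac{27}{32}\big).$$
Each leader receives $-\frac58$, and no unilateral change of action alters that leader's payoff. The value $w^*$ is the largest in $\mathcal W(x^*)$, and any smaller value raises both payoffs. This is a strong $\emptyset$-equilibrium.

The two notions thus have no strategy profile in common here. In general, a single-outcome equilibrium cannot be obtained by adjusting the anticipations in an equilibrium of [1].

## 6. Conclusion

Under hypotheses weaker than those of [1], any group of players in an N-S-N game under DDUs can be required to share one continuous rule for the followers. In particular, a pure single-outcome equilibrium exists, even when no rule makes the reduced game quasi-concave.

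Separate convexity is still a restrictive assumption. In the setting of Theorem 2, it cannot be weakened for private anticipations without restricting the payoffs or constraints. For a common rule it is needed only of a sub-map, and we have not characterized the set-valued reactions that always admit a single-outcome equilibrium.

## 7. Appendix: Proofs of Lemmas 4–8

*Proof of Lemma 4.*

***Assertion (a).*** Let $E\subseteq Z\times Y$ be compact, and put $r=\dim Z_p+m+1$. The $r$-tuples of points of $E$ with a common $z_{-p}$, paired with weights in the $r$-point simplex, form a compact set. By Carathéodory's theorem, $\operatorname{co}_pE$ is the image of this set under weighted averaging. So it is compact, and by iteration so is $\widehat C$. The inclusion follows because $\operatorname{co}_p$ is monotone and leaves the graph of a separately convex map unchanged.

***Assertion (b).*** Fix $a_1,\dots,a_n$ and average over $a_0$ with weights $\lambda_0$. The averaged points have the same $z_{-0}$, so the result lies in $\operatorname{co}_0C$. Its $z_0$-coordinate does not depend on $a_1,\dots,a_n$. For fixed $a_2,\dots,a_n$, the resulting points therefore have the same $z_{-1}$, and their average over $a_1$ lies in $\operatorname{co}_1\operatorname{co}_0C$. Continuing through $a_n$ proves the claim. ∎

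*Proof of Lemma 5.*

***Assertion (a).*** Choose a finite $A\subseteq K$ such that the open balls of radius $\delta/2$ about its points cover $K$. Let $\psi(v)\in\Lambda(A)$ have coordinates proportional to $\max\{0,\delta/2-\|v-a\|\}$. Then $\psi$ is continuous and $\|b(\psi(v))-v\|\le\delta/2$. In particular, the compact convex set $K^+$ is non-empty.

For $(v,\lambda)\in K^+$ and $v'\in K$, put $r=\|v-v'\|$ and
$$\sigma((v,\lambda),v')=(v',\lambda'),\qquad \lambda'=\frac{\delta\lambda+2r\,\psi(v')}{\delta+2r}.$$
This point lies in $K^+$, because
$$\|b(\lambda')-v'\|\le\frac{\delta(\delta+r)+2r\cdot\delta/2}{\delta+2r}=\delta .$$
The map $\sigma$ is continuous, and $\lambda'=\lambda$ when $v'=v$. So (1) holds.

***Assertion (b).*** Let $\sigma(\lambda,v)$ be the point nearest to $\lambda$ in the non-empty polytope $\{\lambda'\in\Lambda(A):b(\lambda')=v\}$. Then (1) holds.

The Karush–Kuhn–Tucker conditions characterize this point. For each of the finitely many complementarity patterns, they form a linear system in $(\lambda,v,\lambda')$ and the multipliers. Hence the graph of $\sigma$ is a finite union of polytopes. The graph is compact, so $\sigma$ is continuous. Each polytope is the graph of an affine map, because $\sigma$ is single-valued. A continuous map with finitely many affine polyhedral pieces on a convex domain is Lipschitz. ∎

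*Proof of Lemma 6.* Put $\varepsilon_k=2^{-k}(1+\operatorname{diam}Y)$.

***Step 1: successive corrections.*** We construct finite-dimensional compact convex sets $L_p^k$, affine maps $\pi_p^k:L_p^k\to Z_p$, and continuous multi-affine maps $\gamma^k:L^k\to\mathbb R^m$ such that
$$\operatorname{dist}\big(\gamma^k(\ell),\mathcal G(\pi^k\ell)\big)<\varepsilon_k\qquad\forall\ell\in L^k. \tag{10}$$
Start with $L_p^0=Z_p$, the identity maps, and a constant $\gamma^0\in Y$.

Suppose that level $k$ has been constructed. Intersect $\mathcal G(\pi^k\ell)$ with the open ball of radius $\varepsilon_k$ about $\gamma^k(\ell)$. By (10), this defines a map with non-empty convex values. It is l.s.c., being the intersection of an l.s.c. map and a map with open graph, and so is its pointwise closure. Lemma 3(a) gives a continuous $\varphi:L^k\to Y$ with
$$\varphi(\ell)\in\mathcal G(\pi^k\ell),\qquad\|\varphi(\ell)-\gamma^k(\ell)\|\le\varepsilon_k .$$

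The set $C=\{(\pi^k\ell,\varphi(\ell)):\ell\in L^k\}$ is a compact subset of $\operatorname{graph}\mathcal G$. By Lemma 4(a), so is $\widehat C$. Since $\mathcal G$ is l.s.c., the set
$$U=\{(z,y)\in Z\times\mathbb R^m:\operatorname{dist}(y,\mathcal G(z))<\varepsilon_{k+1}\}$$
is open in $Z\times\mathbb R^m$. It contains $\widehat C$. So for some $\eta>0$ it contains every point of $Z\times\mathbb R^m$ at distance at most $\eta$ from $\widehat C$. By uniform continuity, choose $\delta>0$ such that
$$\max_p\|\ell_p-\ell_p'\|\le\delta\ \Longrightarrow\ \big\|(\pi^k\ell,\gamma^k(\ell))-(\pi^k\ell',\gamma^k(\ell'))\big\|\le\eta. \tag{11}$$

Apply Lemma 5(a) to each $L_p^k$ with this $\delta$. It gives a finite set $A_p\subseteq L_p^k$ and a lift $L_p^{k+1}\subseteq L_p^k\times\Lambda(A_p)$ of $L_p^k$. Denote the third component of this lift by $\tau_p^k$. Define $\pi_p^{k+1}(\ell_p,\lambda_p)=\pi_p^k\ell_p$ and
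$$\gamma^{k+1}(\ell,\lambda)=\gamma^k(\ell)+\sum_{a\in\prod_pA_p}\lambda(a)\,[\varphi(a)-\gamma^k(a)].$$
With the other players' variables fixed, this is an affine function of $\ell_p$ plus an affine function of $\lambda_p$. So $\gamma^{k+1}$ is multi-affine. It is continuous, and
$$\|\gamma^{k+1}(\ell,\lambda)-\gamma^k(\ell)\|\le\varepsilon_k. \tag{12}$$

Put $\bar\ell=(b(\lambda_p))_p\in L^k$. Multi-affinity gives $\sum_a\lambda(a)\gamma^k(a)=\gamma^k(\bar\ell)$. Therefore
$$\big(\pi^k\ell,\gamma^{k+1}(\ell,\lambda)\big)=\Big(\pi^k\bar\ell,\sum_a\lambda(a)\varphi(a)\Big)+\Big[\big(\pi^k\ell,\gamma^k(\ell)\big)-\big(\pi^k\bar\ell,\gamma^k(\bar\ell)\big)\Big].$$
The first term on the right lies in $\widehat C$, by Lemma 4(b) with $\zeta_p=\pi_p^k$. Since $\|\bar\ell_p-\ell_p\|\le\delta$, the bracket has norm at most $\eta$ by (11). The left side thus lies in $U$, which is (10) at level $k+1$.

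***Step 2: the limit.*** An element of $L_p^k$ has the form $(z_p,\lambda_p^1,\dots,\lambda_p^k)$. Let $L_p$ be the set of sequences $\ell_p=(z_p,\lambda_p^1,\lambda_p^2,\dots)$ whose truncation $\ell_p|k$ lies in $L_p^k$ for every $k$. This is a closed convex subset of a product of compact convex sets, so it is compact. It is non-empty because each projection $L_p^{k+1}\to L_p^k$ is onto. Put $\pi_p\ell_p=z_p$.

Given $\ell_p\in L_p$ and $z_p'\in Z_p$, define
$$v^0=z_p',\qquad v^{k+1}=\tau_p^k\big(\ell_p|(k+1),\,v^k\big).$$
By (1) for $\tau_p^k$, each $v^{k+1}$ extends $v^k$. These points are thus the truncations of an element $\sigma_p(\ell_p,z_p')\in L_p$ that projects to $z_p'$. Each $v^k$ is continuous in $(\ell_p,z_p')$, so $\sigma_p$ is continuous in the product topology. If $z_p'=\pi_p\ell_p$, induction gives $v^k=\ell_p|k$ for all $k$. Hence $(L_p,\pi_p,\sigma_p)$ is a lift of $Z_p$.

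By (12), the continuous multi-affine maps $\ell\mapsto\gamma^k(\ell|k)$ converge uniformly on $L$. Their limit $\gamma$ is continuous and multi-affine. Since $\mathcal G(\pi\ell)$ is closed, (10) gives (5). ∎

*Proof of Lemma 7.* Let $T_p=L_p$ for $p\notin O$, and $T_p=L_p\times Y$ for $p\in O$. For $\theta\in T=\prod_pT_p$, let $\ell$ be its component in $L$, and let $z=\pi\ell$. Define
$$y_p(\theta)=\begin{cases}\gamma(\ell),&p\notin O,\\ \text{the }Y\text{-component of }\theta_p,&p\in O,\end{cases}\qquad o_p(\theta)=(z_p,y_p(\theta)).$$
The map $o_p$ is continuous, and is affine in $\theta_p$. The pairs available to player $p$ are
$$\mathcal K_p(\theta)=\begin{cases}\{(\pi_p\ell_p',\gamma(\ell_p',\ell_{-p})):\ell_p'\in L_p,\ \pi_p\ell_p'\in\mathcal Z_p(z)\},&p\notin O,\\ \{(z_p',y'):z_p'\in\mathcal Z_p(z),\ y'\in\mathcal G(z_p',z_{-p})\},&p\in O.\end{cases}$$
These sets are non-empty. They are convex, by multi-affinity in the first case and separate convexity in the second. The graph of $\mathcal K_p$ is closed, by compactness of $L_p$ and closedness of the graphs of $\mathcal Z_p$ and, for $p\in O$, of $\mathcal G$.

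To check lower semicontinuity, let $\theta^k\to\theta$ and $(z_p',y')\in\mathcal K_p(\theta)$. Choose $v^k\in\mathcal Z_p(z^k)$ with $v^k\to z_p'$.

- If $p\in O$, lower semicontinuity of $\mathcal G$ gives $y^k\in\mathcal G(v^k,z^k_{-p})$ with $y^k\to y'$.
- If $p\notin O$, let $\ell_p'$ generate $(z_p',y')$. By (1), $\sigma_p(\ell_p',v^k)$ projects to $v^k$ and converges to $\ell_p'$. It therefore generates points of $\mathcal K_p(\theta^k)$ that converge to $(z_p',y')$.

So $\mathcal K_p$ is continuous with compact values. By Lemma 1, the map
$$\mathcal M_p(\theta)=\arg\max\{D_p(z,y_p(\theta);z_p',y'):(z_p',y')\in\mathcal K_p(\theta)\}$$
has closed graph and non-empty values. Its values lie in the finite-dimensional compact set $Z_p\times Y$, so $\operatorname{co}\mathcal M_p$ has closed graph by Carathéodory's theorem. Define
$$\mathcal B_p(\theta)=\{\theta_p'\in T_p:o_p(\theta_p',\theta_{-p})\in\operatorname{co}\mathcal M_p(\theta)\}.$$
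This map has closed graph and convex values. Its values are non-empty, because every point of $\mathcal K_p(\theta)$ has the form $o_p(\theta_p',\theta_{-p})$. Lemma 2 gives a fixed point $\theta^*$ of $\prod_p\mathcal B_p$.

Let $\ell^*$ be its component in $L$, and put $y^{[p]}=y_p(\theta^*)$. Then
$$(z_p^*,y^{[p]})\in\operatorname{co}\mathcal M_p(\theta^*)\subseteq\mathcal K_p(\theta^*). \tag{13}$$
So $z^*$ is feasible, and $y^{[p]}\in\mathcal G(z^*)$ for $p\in O$. If the maximal gain of player $p$ were positive, (13) would contradict (3). Hence the gain is non-positive on $\mathcal K_p(\theta^*)$. For $p\in O$ this is (4).

For $p\notin O$, the identities (1) give $g(z^*)=\gamma(\ell^*)=y^{[p]}$ and
$$g(z_p,z^*_{-p})=\gamma\big(\sigma_p(\ell_p^*,z_p),\ell^*_{-p}\big).$$
Thus $(z_p,g(z_p,z^*_{-p}))\in\mathcal K_p(\theta^*)$ for every $z_p\in\mathcal Z_p(z^*)$, and (4) follows. ∎

*Proof of Lemma 8.* For each $k\ge1$, apply Lemma 5(a) to the sets $Z_p$ with $\delta=1/k$, obtaining finite sets $A_p$. For $a\in\prod_pA_p$, choose $y^a$ with $(a,y^a)\in C$, and put $\gamma(z,\lambda)=\sum_a\lambda(a)y^a$. This is a continuous multi-affine map into $Y$. By Lemma 4(b), each point $(z,\gamma(z,\lambda))$ lies within $\sqrt{n+1}/k$ of $\widehat C$.

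Lemma 7 with $O=\emptyset$ gives a feasible $z^k$ and a function $g^k$ satisfying (4). The graph of $g^k$ lies within $\sqrt{n+1}/k$ of the compact set $\widehat C$. Along a subsequence,
$$(z^k,g^k(z^k))\to(z^*,y^*)\in\widehat C .$$
The profile $z^*$ is feasible because the maps $\mathcal Z_p$ have closed graphs.

Fix $p$ and $z_p\in\mathcal Z_p(z^*)$. Choose $v^k\in\mathcal Z_p(z^k)$ with $v^k\to z_p$, and let $y$ be a cluster point of $g^k(v^k,z^k_{-p})$. Then $((z_p,z^*_{-p}),y)\in\widehat C$, and $D_p(z^*,y^*;z_p,y)\le0$ by continuity. Hence the compact set
$$C_p=\big\{((z_p,z^*_{-p}),y)\in\widehat C: z_p\in\mathcal Z_p(z^*),\ D_p(z^*,y^*;z_p,y)\le0\big\}$$
projects onto $E_p=\mathcal Z_p(z^*)\times\{z^*_{-p}\}$.

The Borel sets $E_p\setminus\{z^*\}$ are pairwise disjoint. Put $g(z^*)=y^*$. Using Lemma 3(b), let $g$ be a Borel selection of $C_p$ on $E_p\setminus\{z^*\}$, and a Borel selection of $\widehat C$ on the rest of $Z$. Then $g$ is Borel, its graph lies in $\widehat C$, and (4) holds. ∎

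## References

[1] Y. Zhang, F. Liu, Z. Wang, Y. Chen, S. Feng, Q. Wu, Y. Hou, On Nash-Stackelberg-Nash games under decision-dependent uncertainties: model and equilibrium, arXiv:2202.11880 (2022).

[2] J.-S. Pang, M. Fukushima, Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games, Comput. Manag. Sci. 2 (2005) 21–56.

[3] D. Aussel, A. Svensson, A short state of the art on multi-leader-follower games, in: S. Dempe, A. Zemkoho (Eds.), Bilevel Optimization, Springer, 2020.

[4] A. A. Kulkarni, U. V. Shanbhag, An existence result for hierarchical Stackelberg v/s Stackelberg games, arXiv:1401.0186 (2014).

[5] A. Hori, T. Okuno, E. H. Fukuda, A regularized Nikaido–Isoda function approach to multi-leader–follower games, arXiv:2606.20013 (2026).

[6] A. A. Kulkarni, U. V. Shanbhag, A shared-constraint approach to multi-leader multi-follower games, arXiv:1206.2968 (2012).

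[7] A. A. Kulkarni, U. V. Shanbhag, On the consistency of leaders' conjectures in hierarchical games, in: Proc. IEEE Conference on Decision and Control, 2013.

[8] J. Wang, Z. Wang, B. Yang, F. Liu, X. Guan, On the equilibrium of a class of leader-follower games with decision-dependent chance constraints, arXiv:2408.02174 (2024).

[9] U. Deepan, P. Kumam, P. Chaipunya, Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems, arXiv:2610.41439 (2026).

[10] L. K. Simon, W. R. Zame, Discontinuous games and endogenous sharing rules, Econometrica 58 (1990) 861–872.

[11] P. Bich, R. Laraki, On the existence of approximate equilibria and sharing rule solutions in discontinuous games, Theor. Econ. 12 (2017) 79–108.

[12] P. Bich, R. Laraki, Externalities in economies with endogenous sharing rules, Econ. Theory Bull. 5 (2017) 127–137.

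[13] C. Harris, P. Reny, A. Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, Econometrica 63 (1995) 507–544.

[14] M. O. Jackson, L. K. Simon, J. M. Swinkels, W. R. Zame, Communication and equilibrium in discontinuous games of incomplete information, Econometrica 70 (2002) 1711–1740.

[15] R. J. Aumann, S. Hart, Bi-convexity and bi-martingales, Israel J. Math. 54 (1986) 159–180.

[16] A. J. Lazar, Spaces of affine continuous functions on simplexes, Trans. Amer. Math. Soc. 134 (1968) 503–525.

[17] D. V. Rutsky, Linear selections of superlinear set-valued maps with some applications to analysis, arXiv:1206.3337 (2012).

[18] E. Michael, Continuous selections I, Ann. of Math. 63 (1956) 361–382.

[19] W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. 2 (1975) 345–348.

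[20] C. D. Aliprantis, K. C. Border, Infinite Dimensional Analysis, 3rd ed., Springer, 2006.
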